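# Exponential and Quadratic Gains from Different Step Sizes in Large-Neighborhood Infeasible Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Asadi and Roos analyze a large-neighborhood infeasible interior-point method for linear optimization with identical primal and dual step sizes, and implement it with different ones. We study how much the second choice can gain on a given problem. Search directions and barrier updates are arbitrary, subject to a neighborhood of width $\Gamma$ and a bound on the relative change of the variables in a step. For every $\Gamma$ we construct problems with $n$ variables on which identical step sizes need $\Omega(2^{n/3})$ steps to reach an accuracy that different step sizes reach in two. We then impose the usual safeguard that the residuals decrease at least as fast as the barrier parameter. From a sufficiently large starting point, $K$ safeguarded steps can always be replaced by $O(nK^2\log\Gamma)$ steps with identical step sizes along the homotopy path. The exponent 2 is best possible for widths that are polynomially large in $n$. The last two results concern the existence of steps, not their computation. The examples have real data and require very high accuracy.

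**Keywords** Linear optimization · Primal-dual infeasible interior-point methods · Step sizes · Lower bounds

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

We deal with the linear optimization (LO) problem (P) and its dual (D), stated in Sect. 3, both assumed feasible. An infeasible interior-point method (IIPM) has to drive three quantities to zero: the primal residual, the dual residual and the duality gap.

Building on the full-Newton step method of Roos [2], Asadi and Roos [1] designed an IIPM that works in a large neighborhood defined by a kernel function. In their analysis the three quantities decrease at the same rate, and the iterates follow the *homotopy path*. Their implementation departs from this scheme. Like the codes in [3,4], it takes different step sizes in the primal and the dual space, and they credit this choice with faster progress toward feasibility [1, Sects. 9.2 and 10].

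There are thus two ways to improve their algorithm. One may keep identical step sizes and look for longer steps, as they propose in their conclusions, or for better directions. Alternatively, one may exploit different step sizes. The aim of this paper is to compare the best that each way can achieve on the same problem.

Kojima et al. [5] proved global convergence of an IIPM with different step sizes, and Kojima [6] relaxed the requirement of a common step size in polynomial-time IIPMs. The centers that arise when infeasibility and gap are decoupled were studied by Mizuno et al. [7]; see also Haeser et al. [8] on the growth of the variables when infeasibility decreases too fast. We know of no result in this literature that separates the two kinds of step sizes for arbitrary directions, or that limits the possible gain.

The closest lower bounds concern feasible methods. Allamigeon et al. [9,10] constructed problems on which every polygonal curve in a large neighborhood of the central path has exponentially many segments. These bounds are indifferent to step sizes, because a feasible method has the same path to follow in either case. Allamigeon et al. [11] showed, moreover, that widening the neighborhood of that path saves only a factor polynomial in $n$ and logarithmic in the width. In an IIPM, different step sizes change the path itself. We obtain three results for the class of methods in Definition 3.1.

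- *The gain can be exponential* (Theorem 5.1). For every width there is a problem on which identical step sizes need $\Omega(2^{n/3})$ steps to reach an accuracy that two steps with the ratio tests of [1] reach. The starting point satisfies the size condition of [1]. If that condition is relaxed by an arbitrarily small amount, both directions can be ordinary affine-scaling directions.
- *Under the usual safeguard the gain is at most quadratic* (Theorem 6.1). If the starting point is large enough, then $K$ safeguarded steps of width $\Gamma$ can be replaced by $O(nK^2\log\Gamma)$ steps in a small neighborhood of the homotopy path.
- *The quadratic gain occurs* (Theorem 7.1). For $\Gamma\ge n^{14}$ there are problems with $n=O(\log K)$ on which $K$ safeguarded steps suffice, whereas identical step sizes need $\Omega(K^2)$ steps.

Several tools are borrowed. The *fold* of Sect. 4 is a variant of the construction in [9]. Lemma 4.3 adapts the comparison between the central path and the max central path in [11, Lemma 1.2]. The index partitions in Sect. 6 correspond to what is called polarization in [11].

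The paper proceeds as follows. Section 2 fixes the notation and Sect. 3 describes the class of methods. Section 4 contains the lemmas shared by both examples. The three theorems are proved in Sects. 5, 6 and 7, and Sect. 8 lists some open questions.

## 2 Notations

Products, quotients and inequalities of vectors are understood coordinatewise, and $\mathbf e$ is an all-one vector. The Euclidean norm is written $\|\cdot\|$, and $\log$ is the natural logarithm. For positive $a$ and $b$, we say that $a$ is *within a factor $C$* of $b$ if $b/C\le a\le Cb$. The distance from $\rho\in\mathbb R$ to the nearest integer multiple of 4 is denoted by $\operatorname{dist}(\rho,4\mathbb Z)$.

## 3 A Class of Large-Neighborhood IIPMs

Let $A$ have full row rank, $n$ columns and null space $\mathcal L$. We consider

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{D}$$

The starting point in [1] is $\zeta(\mathbf e,0,\mathbf e)$. After dividing $b$ and $c$ by $\zeta$, we may take $\zeta=1$. The size condition of [1] then says that some optimal triple $(x^*,y^*,s^*)$ satisfies

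$$\|x^*+s^*\|_\infty\le1.\tag{1}$$

Our standing assumption is the weaker condition

$$\|x^*+s^*\|_\infty\le2.\tag{2}$$

Let $r_b^0=b-A\mathbf e$ and $r_c^0=c-\mathbf e$. All iterates satisfy

$$b-Ax=\nu_pr_b^0,\qquad c-A^Ty-s=\nu_dr_c^0,\qquad x,s>0,\tag{3}$$

with $\nu_p,\nu_d\in[0,1]$. The two equations amount to $x-\bar x\in\mathcal L$ and $s-\bar s\in\mathcal L^\perp$, where

$$\bar x=(1-\nu_p)x^*+\nu_p\mathbf e,\qquad \bar s=(1-\nu_d)s^*+\nu_d\mathbf e.\tag{4}$$

Orthogonality, $x^*s^*=0$ and (2) give

$$\bar s^Tx+\bar x^Ts=x^Ts+\bar x^T\bar s\le x^Ts+2n\max\{\nu_p,\nu_d\}.\tag{5}$$

The homotopy path consists of the solutions $(x(\nu),y(\nu),s(\nu))$ of (3) with $\nu_p=\nu_d=\nu$ and $xs=\nu\mathbf e$. It is well defined and continuous for $\nu\in\,]0,1]$; see [1, Sect. 5].

### 3.1 Steps and Runs

The directions in [1] solve a system

$$A\Delta x=\kappa\nu_pr_b^0,\qquad A^T\Delta y+\Delta s=\kappa\nu_dr_c^0,\qquad s\Delta x+x\Delta s=h,\tag{6}$$

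with $\kappa\in\{0,1\}$. Centering directions have $\kappa=0$. With $\kappa=1$, the choice $h=0$ gives the feasibility direction and $h=-xs$ gives the affine-scaling direction. The new iterates are

$$x^+=x+\theta_p\Delta x,\qquad (y^+,s^+)=(y,s)+\theta_d(\Delta y,\Delta s).$$

If $\theta_p=\theta_d$ in every step, then $\nu_p=\nu_d$ throughout. The implementation in [1, Sect. 9.2] instead uses the ratio tests

$$\theta_p=\bar\theta\min_{\Delta x_i<0}\Big\{1,-\frac{x_i}{\Delta x_i}\Big\},\qquad \theta_d=\bar\theta\min_{\Delta s_i<0}\Big\{1,-\frac{s_i}{\Delta s_i}\Big\},\tag{7}$$

where $\bar\theta$ is chosen to keep the iterates in the neighborhood.

**Definition 3.1** Let $\Gamma\ge2$. A *run of width $\Gamma$* is a finite sequence of solutions of (3), each with a barrier parameter $\mu>0$. It starts at $(\mathbf e,0,\mathbf e)$ with $\nu_p=\nu_d=\mu=1$, the numbers $\nu_p$ and $\nu_d$ never increase, and every iterate and every step satisfy, for all $i$,

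$$\mu/\Gamma\le x_is_i\le\Gamma\mu,\tag{8}$$

$$1/\Gamma\le\max\{x_i^+/x_i,\ s_i^+/s_i\}\le\Gamma.\tag{9}$$

The run is *balanced* if $\nu_p=\nu_d$ at all iterates; the common value is then denoted by $\nu$. It is *safeguarded* if $\mu$ never increases and $\max\{\nu_p,\nu_d\}\le\mu$ at all iterates. It *reaches accuracy $\varepsilon$* if its last iterate has $\max\{\nu_p,\nu_d,\mu\}\le\varepsilon$.

Condition (9) allows one variable of each complementary pair to decrease by an arbitrary factor, so it permits arbitrarily deep updates of $\mu$. The safeguard is customary in the analysis of IIPMs [12, Chap. 6]. Its weaker form $\max\{\nu_p,\nu_d\}\le C\mu$, with $C\ge1$, is covered by replacing $\mu$ with $\min\{1,C\mu\}$ and $\Gamma$ with $C\Gamma$.

### 3.2 Methods Covered by the Definition

A kernel function $\psi$ tends to infinity at zero and at infinity. Hence any neighborhood $\sum_i\psi(v_i)\le\tau$, with $v=\sqrt{xs/\mu}$, implies (8) for some $\Gamma$ depending only on $\psi$ and $\tau$.

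For identical step sizes $\theta\le1$ we have $x^+/x+s^+/s=2\mathbf e+\theta h/(xs)$. So (9) holds whenever $-xs\le h\le(\Gamma-2)xs$. This covers the feasibility and affine-scaling directions. For suitable $\Gamma$ it also covers the centering direction of the kernel $\psi_q$ in [1], for which $h/(xs)=v^{-q-1}-\mathbf e$. Thus the algorithm analyzed in [1] generates a balanced and safeguarded run, whose width depends only on its kernel and thresholds.

Under the safeguard, Newton steps with different step sizes are covered as well. The proof uses a standard estimate (cf. [12, Chap. 6]).

**Lemma 3.1** *Let an iterate satisfy (8) and $\max\{\nu_p,\nu_d\}\le\mu\le1$. Consider a direction (6) with $-xs\le h\le\Gamma xs$, and step sizes $\theta_p,\theta_d\in[0,1]$ that preserve positivity. Then (9) holds with $4n\Gamma^3$ in place of $\Gamma$.*

*Proof* One of $\Delta x_i/x_i$ and $\Delta s_i/s_i$ is at least $-1/2$, which gives the lower bound. Put $p=\kappa\nu_p(\mathbf e-x^*)$ and $q=\kappa\nu_d(\mathbf e-s^*)$. By (2) and (5), $\|sp\|_1+\|xq\|_1\le2n\Gamma\mu$. The vectors $s(\Delta x+p)/\sqrt{xs}$ and $x(\Delta s+q)/\sqrt{xs}$ are orthogonal, and their sum has norm at most $(n\Gamma^2+2n\Gamma)\sqrt{\Gamma\mu}$. Therefore

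$$|\Delta x_i|/x_i\le(n\Gamma^2+2n\Gamma)\Gamma+2n\Gamma^2\le3n\Gamma^3.$$

The same bound holds for $|\Delta s_i|/s_i$. $\square$

By joining successive iterates we obtain the *polygon* of a run. Its points satisfy (3), with $\nu_p$ and $\nu_d$ interpolated linearly.

**Lemma 3.2** *The parameter $\mu$ extends to a positive continuous function along the polygon such that every product $x_is_i$ is within a factor $2\Gamma^2$ of $\mu$.*

*Proof* At the point with parameter $\theta\in[0,1]$ on a segment, the vector of products is

$$(1-\theta)^2xs+\theta(1-\theta)\,xs\Big(\frac{x^+}x+\frac{s^+}s\Big)+\theta^2x^+s^+.$$

By (8) and (9), its entries are within a factor $2\Gamma^2$ of $(1-\theta)\mu+\theta^2\mu^+$. $\square$

## 4 Some Technical Lemmas

### 4.1 Folds

Let $r\ge2$ and $t\ge3r$. The *fold* $F(r,t)$ has *inputs* $u_0,w_0$ and *variables* $u_1,\dots,u_r$. We call $u_r$ its *output*, and abbreviate

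$$w_j:=t^{-2^{r-j}}(u_{j-1}+w_{j-1}),\qquad 1\le j\le r.$$

The fold requires nonnegativity of the $2r+1$ *slacks*

$$u_{j-1}-u_j,\qquad w_{j-1}-u_j\quad(1\le j\le r),\qquad u_r.$$

Every $u_j$ and $w_j$, the inputs included, is a fixed nonnegative linear combination of the slacks.

Given $U_0,W_0>0$, we define the *nominal values* of $u_j$ and $w_j$ by

$$U_j=\min\{U_{j-1},W_{j-1}\},\qquad W_j=t^{-2^{r-j}}\max\{U_{j-1},W_{j-1}\}.\tag{10}$$

The nominal values of the three kinds of slacks are $U_{j-1}$, $W_{j-1}$ and $U_r$, respectively. All nominal values are nondecreasing and positively homogeneous in $(U_0,W_0)$. The numbers $\rho_j:=\log_t(W_j/U_j)$ satisfy

$$\rho_j=|\rho_{j-1}|-2^{r-j}.\tag{11}$$

**Lemma 4.1** *In the range $|\rho_0|\le2^r$ the following hold.*

(i) *$\rho_r=1-\operatorname{dist}(\rho_0,4\mathbb Z)$.*

(ii) *While $\rho_0$ stays between two consecutive even integers, each nominal value is a constant multiple of $U_0$ or of $W_0$.*

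(iii) *$U_r=W_0t^{-\phi(\rho_0)}$, where $\phi$ is continuous, with slope 0 on the intervals $[4i,4i+2]$ and slope 1 on the intervals $[4i+2,4i+4]$.*

*Proof* By induction, $|\rho_j|\le2^{r-j}$. For $j\le r-2$, the map (11) preserves the distance to $4\mathbb Z$. Since $\rho_r=\big||\rho_{r-2}|-2\big|-1$, we get (i).

In (ii), each $\rho_j$ with $j<r$ also stays between two consecutive even integers, so it does not change sign. By (10), one of $U_j,W_j$ is then a constant multiple of $U_0$ and the other is a constant multiple of $W_0$.

Finally, $U_r$ is the multiple of $U_0$ exactly when $\rho_r$ increases with $\rho_0$. Together with (i), this gives (iii). $\square$

**Lemma 4.2** *Let $U_0,W_0>0$ be arbitrary.*

(i) *If all slacks are nonnegative, $u_0\le U_0$ and $w_0\le W_0$, then every $u_j$, every $w_j$ and every slack is at most three times its nominal value.*

(ii) *If $u_0\ge U_0$ and $w_0\ge W_0$, then the variables can be chosen so that $u_j\ge U_j/2$, $w_j\ge W_j/2$, and every slack is at least $1/(2r)$ times its nominal value.*

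*Proof* (i) By induction, $u_j\le C_jU_j$ and $w_j\le C_jW_j$, where $C_j=\prod_{i<j}(1+t^{-|\rho_i|})$. If $|\rho_i|<1$, then (11) gives $|\rho_k|=2^{r-k}-|\rho_i|>1$ for $i<k<r$. Hence at most one index $i<r$ has $|\rho_i|<1$, and $C_r\le2(1+1/t)^r\le3$. The bounds for the slacks follow from $u_j\ge0$.

(ii) Take $u_j=(1-\frac j{2r})U_j$ for $j\ge1$. By induction, $w_j\ge(1-\frac j{2r})W_j$. Since $U_j\le U_{j-1}$ and $U_j\le W_{j-1}$, the bounds for the slacks follow. $\square$

### 4.2 Two Networks of Folds

From now on, $r\ge4$ and $t,T\ge6r$. We use two systems of inequalities, in which a *fixed* input is a positive constant and a *free* input is an unknown.

- *Network I* is a single fold $F(r,t)$, with $u_0$ free and $w_0$ fixed.
- *Network II* has two folds $F_1,F_2$ of type $F(r,T)$ and a fold $F_3$ of type $F(2r,t)$. Both inputs of $F_1$ are fixed and both inputs of $F_2$ are free. The inputs $u_0,w_0$ of $F_3$ are the outputs of $F_1$ and $F_2$, in this order.

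The number $m$ of slacks is $2r+1$ and $8r+3$, respectively. Let $z$ collect the free inputs and the variables. The vector of slacks has the form $Gz+f$, where $f$ is linear in the fixed inputs, with nonnegative coefficients. We call $z$ *feasible* if $Gz+f\ge0$.

Each free input is given a positive cost, and $\ell^Tz$ denotes the total cost. By Lemma 4.2, the problem of minimizing $\ell^Tz$ is strictly feasible and has bounded level sets. So for each $\mu>0$ it has a $\mu$-center, that is, a pair $x=Gz+f>0$, $s>0$ with $G^Ts=\ell$ and $xs=\mu\mathbf e$.

Given $\mu$, the nominal value of a fixed input is its value, and that of a free input is $\mu$ divided by its cost. All other nominal values follow from (10).

**Lemma 4.3** *In either network, let $x=Gz+f>0$ and $s>0$, with all products $x_is_i$ within a factor $\Lambda$ of $\mu$. Suppose that*

$$\tfrac12\ell^Tz'\le s^TGz'\le2\ell^Tz'\quad\text{for all feasible }z'.\tag{12}$$

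*Then all slacks and all $u_j,w_j$ are within a factor $2m^2\Lambda^2$ of their nominal values.*

*Proof* Both terms of $x^Ts=s^TGz+s^Tf$ are nonnegative, and $x^Ts\le m\Lambda\mu$. By (12), each free input is at most $2m\Lambda$ times its nominal value. At most two successive applications of Lemma 4.2(i) give the upper bounds, with the factor $18m\Lambda\le2m^2\Lambda^2$.

Next, set the free inputs equal to their nominal values and apply Lemma 4.2(ii) to each fold. For $F_3$ we apply it with halved nominal inputs. This gives a feasible $z'$ with $\ell^Tz'\le2\mu$, whose slacks $x'$ and quantities $u'_j,w'_j$ are all at least $1/m$ times their nominal values. Then

$$x_i's_i\le s^TGz'+s^Tf\le4\mu+m\Lambda\mu\le2m\Lambda\mu.$$

Since $x_is_i\ge\mu/\Lambda$, we obtain $x\ge x'/(2m\Lambda^2)$. This inequality carries over to the $u_j$ and $w_j$, because they are nonnegative combinations of slacks. $\square$

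The next lemma is the source of both lower bounds.

**Lemma 4.4** *Consider a fold $F(r,t)$ along a closed line segment, on which $u_r,w_r$ vary affinely and $U_0,W_0>0$ vary continuously. Suppose that $u_r$ and $w_r$ stay within a factor $C<\sqrt t$ of their nominal values. If $|\rho_0|\le2^r-6$ at the initial point, then any two values of $\rho_0$ on the segment differ by less than 6.*

*Proof* Otherwise the range of $\rho_0$ contains an interval of length 6 that includes the initial value. This interval lies in $[-2^r,2^r]$ and contains three consecutive even integers. By continuity, they are attained in monotone order along the segment. By Lemma 4.1(i), the ratio $W_r/U_r$ alternates between $t$ and $1/t$ at these three points. Since $C^2<t$, the affine function $w_r-u_r$ changes sign twice, which is impossible. $\square$

## 5 An Exponential Gain

**Theorem 5.1** *Let $r\ge4$, $\Gamma\ge2$, $\eta\in\,]0,\frac12]$ and $\gamma\in\{1,1+\eta\}$. Put*

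$$n=3r+4,\qquad N=2^r,\qquad t=(n\Gamma)^8,\qquad\varepsilon=\eta t^{-3N}.$$

*There is an LO problem with $n$ variables and $\|x^*+s^*\|_\infty=\gamma$ that has the following properties.*

(i) *Every balanced run of width $\Gamma$ needs more than $N/6$ steps to obtain $\nu\le\varepsilon$.*

(ii) *Every accuracy $\varepsilon'\in\,]0,1[$ is reached in two steps by a run of width 2, with step sizes (7) for suitable values of $\bar\theta$. If $\gamma=1+\eta$, both directions are affine-scaling directions. If $\gamma=1$, the second is an affine-scaling direction, and the first solves (6) with $\kappa=1$ and $\|h+xs\|_\infty=\eta$.*

### 5.1 The Problem

Take Network I with $w_0=1$ and cost $\ell^Tz=u_0$. In this section $G$, $f$ and $\ell$ refer to these data. Let $\hat x=G\hat z+f$ and $\hat s$ form the 1-center. Since $m=\hat x^T\hat s=\hat u_0+f^T\hat s$, we have $\hat u_0\le m$. Define

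$$H=\operatorname{diag}(\hat s)G,\qquad M=4n/\varepsilon,\qquad E=\big[\,\eta^{-1}\mathbf e,\ MH,\ -MH\mathbf e\,\big].$$

The matrix $E$ has $m=2r+1$ rows and $r+3$ columns. Moreover, $H^T\mathbf e=\ell$ and $E\mathbf e=\eta^{-1}\mathbf e$. With $x=(x_B,x_J)$, our problem is

$$\min\{\gamma\,\mathbf e^Tx_J:\ x_B+Ex_J=0,\ x\ge0\}.$$

An optimal triple is $x^*=0$, $y^*=0$, $s^*=(0,\gamma\mathbf e)$. We have $r_b^0=-(1+\eta^{-1})\mathbf e$ and $r_c^0=(-\mathbf e,(\gamma-1)\mathbf e)$. After elimination of $y$, the equations (3) become

$$x_B+Ex_J=\nu_p(1+\eta^{-1})\mathbf e,\qquad s_J=\omega\mathbf e+E^T(s_B-\nu_d\mathbf e),\tag{13}$$

where $\omega=\gamma-\nu_d(\gamma-1)\in[1,\frac32]$.

### 5.2 Two Steps with Different Step Sizes

We first prove (ii). At the starting point, the direction

$$\Delta x=(0,-(1+\eta)\mathbf e),\qquad\Delta y=0,\qquad\Delta s=(-\mathbf e,(\gamma-1)\mathbf e)$$

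solves (6) with $\kappa=1$ and $h=(-\mathbf e,(\gamma-2-\eta)\mathbf e)$. For both values of $\gamma$, this $h$ is as stated in the theorem. Take $\bar\theta=1-\delta$, with $\delta>0$ small. Then (7) gives $\theta_p=\bar\theta/(1+\eta)$ and $\theta_d=\bar\theta$, and the new iterate has

$$x=(\mathbf e,\delta\mathbf e),\qquad s=(\delta\mathbf e,\omega\mathbf e),\qquad\nu_p=\frac{\eta+\delta}{1+\eta},\qquad\nu_d=\delta.$$

With $\mu=\delta$, conditions (8) and (9) hold for width 2.

Now let $(\Delta x,\Delta y,\Delta s)$ be the affine-scaling direction at this iterate. Put $d=\Delta s/s$ and $p=x+\Delta x=-xd$. Since $Ap=0$, we have $p_B=-Ep_J$ and $p^T\Delta s=\delta\,p^Tr_c^0$. Using $p_J=-\delta d_J$, we obtain

$$\delta\|d\|^2\le\sum_ix_is_id_i^2=-p^T\Delta s=\delta^2d_J^T\big(E^T\mathbf e+(\gamma-1)\mathbf e\big).$$

Hence $\Delta s/s\to0$ and $\Delta x/x\to-\mathbf e$ as $\delta\to0$.

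Take $\bar\theta=1-\varepsilon'$ and $\mu^+=\varepsilon'\delta$. As $\delta\to0$, both step sizes tend to $1-\varepsilon'$, so that

$$x^+/x\to\varepsilon'\mathbf e,\qquad s^+/s\to\mathbf e,\qquad\nu_p^+\to\frac{\varepsilon'\eta}{1+\eta},\qquad\nu_d^+\to0.$$

For small $\delta$, the second step therefore satisfies (8) and (9) for width 2, and it reaches accuracy $\varepsilon'$.

### 5.3 Lower Bound for Identical Step Sizes

To prove (i), suppose that a balanced run obtains $\nu\le\varepsilon$ in $K\le N/6$ steps. Cut its polygon at the first point with $\nu=\varepsilon$. Extend $\mu$ as in Lemma 3.2, and put $\Lambda=2\Gamma^2$. Let $\xi$ and $\sigma$ be the first coordinates of $x_J$ and $s_J$, and define

$$\alpha=\nu(1+\eta^{-1})-\xi/\eta,\qquad\tilde x=\hat xx_B,\qquad\tilde s=\hat ss_B.$$

Then $\tilde x\tilde s=x_Bs_B$. By (13), $\tilde x=Gz+\alpha f$ for a vector $z$ that is affine on each segment. Thus, as long as $\alpha>0$, the vector $\tilde x$ is a slack vector of Network I with fixed input $\alpha$.

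We next verify (12) for the cost vector $\nu\ell$. Put $\pi=H^T(s_B-\nu\mathbf e)=G^T\tilde s-\nu\ell$. Since $s_J>0$, (13) gives $M\pi>-2\mathbf e$ and $M\mathbf e^T\pi<2$. Hence

$$\|\pi\|_1\le\frac{2+4(r+1)}M\le\frac\varepsilon2\le\frac\nu2.$$

It follows that

$$\tfrac12\nu u_0'\le\tilde s^TGz'\le2\nu u_0'\quad\text{whenever }0\le u_j'\le u_0'\text{ for all }j.\tag{14}$$

This covers every feasible $z'$. So Lemma 4.3 applies, with nominal inputs $(\mu/\nu,\alpha)$ and with the factor $2m^2\Lambda^2\le8n^2\Gamma^4<\sqrt t$.

Consider $\rho:=\rho_0=\log_t(\alpha\nu/\mu)$. At the start, $\alpha=1$ and $\rho=0$. We apply Lemma 4.4 to the segments in turn, each time to the initial parts on which $\alpha>0$. If $\alpha$ approached zero, then $\rho$ would tend to $-\infty$, which the lemma excludes. Since $6K\le N$, induction shows that

$$\alpha>0,\qquad|\rho|\le N,\qquad\rho\text{ varies by less than 6 on each segment.}\tag{15}$$

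We now show that (15) forces $\xi$ to behave like $\nu^2$ once $\nu$ is small. By (14), $\alpha f^T\tilde s\le\tilde x^T\tilde s\le m\Lambda\mu$. Applying (14) also to $\hat z$, we get

$$0<\mathbf e^Ts_B=\tilde s^TG\hat z+f^T\tilde s\le2m\nu+m\Lambda\nu t^N\le\tfrac12\nu t^{N+1}.$$

From here on, consider only points with $\nu\le\nu_1:=\eta t^{-N-1}$. By (13),

$$\sigma=\omega+\eta^{-1}(\mathbf e^Ts_B-m\nu)\in[\tfrac12,\tfrac52].$$

Consequently $\xi\le2\Lambda\mu=2\Lambda\alpha\nu t^{-\rho}\le\eta\alpha$. The definition of $\alpha$ now gives $\alpha\le\nu(1+\eta^{-1})\le2\alpha$. Since $\xi\sigma$ is within a factor $\Lambda$ of $\mu=\alpha\nu t^{-\rho}$, we conclude that

$$\frac1{5\Lambda}\le\frac{\xi}{(1+\eta^{-1})\,\nu^2t^{-\rho}}\le2\Lambda.\tag{16}$$

Suppose that, within one segment, $\nu$ decreases from $\nu'\le\nu_1$ to $\nu''\le\nu'/2$. On this segment $\xi$ is a positive affine function of $\nu$, so

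$$\xi(2\nu'')\ge\frac{\nu''}{\nu'}\,\xi(\nu').$$

Substitution of (16) and (15) yields $\nu''/\nu'\ge1/(40\Lambda t^6)>t^{-7}$. Thus, below $\nu_1$, no segment reduces $\nu$ by a factor exceeding $t^7$. At the end of the polygon,

$$\nu\ge\nu_1t^{-7K}\ge\eta\,t^{-N-1-7N/6}>\varepsilon.$$

This contradiction completes the proof of Theorem 5.1. $\square$

For $\gamma=1$ and $\eta=\frac12$, condition (1) holds and $\log(1/\varepsilon)=O(N\log(n\Gamma))$. The algorithm analyzed in [1] then obtains $\nu\le\varepsilon$ in $O(n^{3/2}(\log n)^3N\log(n\Gamma))$ steps. On this problem, no balanced run of width $\Gamma$ improves on that bound by more than a factor polynomial in $n$ and $\log\Gamma$.

## 6 Iteration Bound Under the Safeguard

After the first step in Sect. 5.2, $\mu$ is much smaller than $\nu_p$. We now show that an exponential gain requires such a violation of the safeguard.

**Theorem 6.1** *Assume (2), and let $\beta\in\,]0,\frac12]$. Suppose that a safeguarded run of width $\Gamma$ reaches accuracy $\varepsilon$ in $K\ge1$ steps. Then some balanced and safeguarded run of width 2 reaches accuracy $\varepsilon$ in at most*

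$$80\,\beta^{-2}\,nK^2\log\Gamma$$

*steps. Its iterates lie on the homotopy path, and every point of its polygon satisfies $\|xs/\nu-\mathbf e\|\le\beta$.*

### 6.1 A Monotone Function on the Homotopy Path

Define

$$g(\nu)=\frac{(s^*)^Tx(\nu)+(x^*)^Ts(\nu)}\nu.$$

For $\nu_p=\nu_d=\nu$, the vector $\bar x$ in (4) satisfies $\bar x\ge x^*/2$ and $\bar x\ge\nu\mathbf e$, and similarly for $\bar s$. Hence (5) gives

$$0\le g(\nu)\le6n,\qquad\mathbf e^T(x(\nu)+s(\nu))\le3n.\tag{17}$$

For a set $B\subseteq\{1,\dots,n\}$, put

$$S_B(x,s)=\sum_{i\in B}\log x_i+\sum_{i\notin B}\log s_i,\qquad V_B(\nu)=g(\nu)+S_B(x(\nu),s(\nu)).$$

**Lemma 6.1** *The function $V_B$ is nondecreasing. If $\nu'<\nu$ and $V_B(\nu)-V_B(\nu')\le\beta^2/4$, then the step between the corresponding points of the homotopy path satisfies (9) for width 2. Moreover, its segment lies in the neighborhood of Theorem 6.1.*

*Proof* Denote the two points by $(x,s)$ and $(x',s')$, and put $\sigma=\nu'/\nu$. By (4),

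$$\frac{x-x^*}\nu-\frac{x'-x^*}{\nu'}\in\mathcal L,\qquad\frac{s-s^*}\nu-\frac{s'-s^*}{\nu'}\in\mathcal L^\perp.$$

Expanding the inner product of these vectors and multiplying by $\nu'$, we obtain

$$\sum_i\Big(\frac{x_i'}{x_i}+\frac{s_i'}{s_i}-1-\sigma\Big)=(1-\sigma)\big(g(\nu)-g(\nu')\big).$$

Let $a_i=x_i'/x_i$ for $i\in B$ and $a_i=s_i'/s_i$ otherwise. The other ratio of the $i$-th pair is $\sigma/a_i$. Therefore

$$(1-\sigma)\big(V_B(\nu)-V_B(\nu')\big)=\sum_i(a_i-1-\log a_i)+\sigma\sum_i\Big(\frac1{a_i}-1+\log a_i\Big).$$

All summands are nonnegative, so $V_B$ is nondecreasing.

Under the hypothesis of the lemma, the first sum is at most $\beta^2/4\le1/16$. This forces $a_i\in[\frac12,2]$, and hence $\sigma/a_i\le2$, which proves (9). Since $a-1-\log a\ge(a-1)^2/4$ on $]0,2]$, we also have $\|a-\mathbf e\|\le\beta$.

At the point with parameter $\theta$ on the segment, the residual parameter is $\nu_\theta=(1-\theta)\nu+\theta\nu'$, and the $i$-th product equals

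$$\nu_\theta+\theta(1-\theta)\nu\,(a_i-1)(1-\sigma/a_i).$$

Because $(1-\theta)\nu\le\nu_\theta$ and $|1-\sigma/a_i|\le1$, the last assertion follows. $\square$

### 6.2 Distance from a Safeguarded Run to the Path

**Lemma 6.2** *Every iterate of the given run in Theorem 6.1 satisfies, for every set $B$,*

$$\big|S_B(x,s)-S_B(x(\mu),s(\mu))\big|\le n\log(6\Gamma^{K+1}).$$

*Proof* By (9), $x,s\le\Gamma^K\mathbf e$. Put $p=(\mu-\nu_p)(\mathbf e-x^*)$ and $q=(\mu-\nu_d)(\mathbf e-s^*)$. The safeguard and (2) imply $\|p\|_\infty,\|q\|_\infty\le\mu\le1$. By (4), the vectors $x-x(\mu)+p$ and $s-s(\mu)+q$ are orthogonal. Using (8) and (17), we get

$$\begin{aligned}x^Ts(\mu)+s^Tx(\mu)&=x^Ts+n\mu+p^T(s-s(\mu))+q^T(x-x(\mu))+p^Tq\\&\le n\mu\,(\Gamma+5+2\Gamma^K)\le6n\mu\Gamma^K.\end{aligned}$$

Division by $\mu$ gives

$$\sum_i\Big(\frac{x_i}{x_i(\mu)}+\frac{s_i}{s_i(\mu)}\Big)\le6n\Gamma^K.$$

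By the arithmetic-geometric mean inequality, the difference in the lemma is at most $n\log(6\Gamma^K)$. The same holds for the complement of $B$. The two differences add up to $\sum_i\log(x_is_i/\mu)\ge-n\log\Gamma$, which gives the lower bound. $\square$

### 6.3 Counting the Steps

We can now prove Theorem 6.1. Consider a step of the given run with $\mu^+<\mu$, and let $B=\{i:x_i^+\ge x_i/\Gamma\}$. By (9), $s_i^+\ge s_i/\Gamma$ for $i\notin B$. So $S_B(x,s)-S_B(x^+,s^+)\le n\log\Gamma$. Together with (17) and Lemma 6.2, this yields

$$V_B(\mu)-V_B(\mu^+)\le6n+n\log\Gamma+2n\log(6\Gamma^{K+1})\le19\,nK\log\Gamma.$$

Since $V_B$ is continuous and monotone, we can divide $[\mu^+,\mu]$ into at most $80\beta^{-2}nK\log\Gamma$ intervals, on each of which $V_B$ changes by at most $\beta^2/4$. By Lemma 6.1, each interval gives one step of the required kind. Summation over the $K$ steps proves the theorem. $\square$

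On the problem of Theorem 5.1, taking $\beta=\frac12$ shows that a safeguarded run of width $\Gamma$ reaching accuracy $\varepsilon$ must satisfy $320\,nK^2\log\Gamma>2^r/6$. So for fixed $\Gamma$, either restriction alone, identical step sizes or the safeguard, makes that problem exponentially hard.

## 7 Sharpness of the Quadratic Bound

The square in Theorem 6.1 arises because $K$ steps can move the iterates away from the homotopy path by a factor exponential in $K$. In the following example a run creates such an offset once, and then benefits from it $\Omega(K)$ times.

**Theorem 7.1** *Let $r\ge4$, $n=8r+3$ and $\Gamma\ge n^{14}$. Put $N=2^r$, $t=(n\Gamma)^8$ and $\varepsilon=t^{-N^2}$. There is an LO problem with $n$ variables that satisfies (1) and has the following properties.*

(i) *Some safeguarded run of width $\Gamma$ reaches accuracy $\varepsilon$ in at most $37N$ steps.*

(ii) *Every balanced run of width $\Gamma$, safeguarded or not, needs more than $N^2/32$ steps to obtain $\nu\le\varepsilon$.*

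For $\Gamma=n^{14}$, the factor $n\log\Gamma$ is polylogarithmic in $N$. Hence $K^2$ cannot be replaced by a smaller power of $K$ in Theorem 6.1, even at the cost of an arbitrary polynomial factor in $n$.

### 7.1 The Problem

Take Network II with $T=t^N$, and put $k(\nu)=(1+(n-1)\nu)/n$. Give $F_1$ the fixed inputs $(T^2\nu_p,\,k(\nu_p))$, and give the free inputs of $F_2$ the costs $(k(\nu_d),\,\nu_d)$. This defines affine functions $f(\nu_p)$ and $\ell(\nu_d)$, and the system

$$x=Gz+f(\nu_p),\qquad G^Ts=\ell(\nu_d).\tag{18}$$

For $\nu_p=\nu_d=0$, a nonnegative solution is obtained as follows. Let $x^*=f(0)$. Let $s^*$ equal $1/n$ on the slacks $u_{j-1}-u_j$ and $u_r$ of $F_2$, and zero elsewhere. Since these slacks add up to the first input of $F_2$, we have $G^Ts^*=\ell(0)$. Since $x^*$ vanishes outside $F_1$, we have $x^*s^*=0$.

Let $(\hat x,\hat s)$, with $\hat x=G\hat z+f(1)$, be the 1-center for $\nu_p=\nu_d=1$. Then $\ell(1)^T\hat z+f(1)^T\hat s=n$. Consequently,

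$$\hat s^Tx^*\le\frac{\hat s^Tf(1)}n\le1,\qquad\hat x^Ts^*\le\frac{\ell(1)^T\hat z}n\le1.\tag{19}$$

Choose $A$ of full row rank whose null space is the column space of $\operatorname{diag}(\hat s)G$. Put $b=A(\hat sx^*)$ and $c=\hat xs^*$. Then $(\hat sx^*,0,\hat xs^*)$ is optimal for (P) and (D), and it satisfies (1) by (19) and complementarity.

By (4), a positive pair $(x,s)$ solves (18) for some $z$ if and only if $(\hat sx,\hat xs)$ solves (3) for some $y$. This scaling maps $(\hat x,\hat s)$ to $(\mathbf e,\mathbf e)$ and preserves (8) and (9). We may therefore work with (18).

Since $1/n\le k(\nu)\le1$, replacing $k$ by 1 changes each nominal value by a factor of at most $n$. In the rest of this section, nominal values are computed from the simplified inputs

$$(T^2\nu_p,\ 1)\ \text{ for }F_1,\qquad(\mu,\ \mu/\nu_d)\ \text{ for }F_2.\tag{20}$$

Lemma 4.3 then holds with the factor $2n^3\Lambda^2$.

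### 7.2 A Short Safeguarded Run

All iterates of this run are exact $\mu$-centers of (18), with $\nu_d=\mu$ and $\nu_p\le\mu$. Let $X$ be the vector of nominal slacks. Then $x$ and $s$ are within a factor $2n^3$ of $X$ and $\mu/X$, respectively. Hence the maximum in (9) is within a factor $4n^6$ of

$$\max\Big\{\frac{X_i^+}{X_i},\ \frac{\mu^+X_i}{\mu X_i^+}\Big\}.\tag{21}$$

In the first phase we take

$$\mu=2^{-j/(36N)},\qquad\nu_p=t^{-j/18}\mu,\qquad j=0,1,\dots,36N.$$

In each step the inputs (20) do not increase, and they decrease by a factor of at most $2t^{1/18}$. The same is then true of $X$. Since $t\le\Gamma^9$, the quantity (21) lies in $[\frac12,2\sqrt\Gamma]$. As $8n^6\le\sqrt\Gamma$, condition (9) holds. This phase ends with $\mu=\frac12$ and $\nu_p=T^{-2}\mu$.

In the second phase we keep $\nu_p=T^{-2}\mu$ and take

$$\mu=T^{-2},\ T^{-4},\ \dots,\ T^{-N}=\varepsilon.$$

Now $F_1$ and $F_2$ have the same nominal inputs $(\mu,1)$, and hence the same nominal output. All nominal values in $F_3$ are fixed multiples of this output. By Lemma 4.1(ii), during each step every $X_i$ is either constant or proportional to $\mu$. Thus (21) equals 1, and (9) holds again.

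The run has $36N+N/2$ steps, which proves (i). Both residual parameters decrease strictly in every step. So each step is taken along a solution of (6) with $\kappa=1$ and a suitable $h$, with positive step sizes.

### 7.3 Lower Bound for Balanced Runs

Suppose that a balanced run obtains $\nu\le\varepsilon$ in $K\le N^2/32$ steps. Cut its polygon at the first point with $\nu=\varepsilon$, and extend $\mu$ as in Lemma 3.2. Along the polygon, all quantities in the network are within a factor $8n^3\Gamma^4<\sqrt t$ of their nominal values. Put

$$\lambda=\log_T(1/\nu),\qquad R=\log_t(\mu/\nu).$$

The parameter $\lambda$ moves monotonically from 0 to $N$.

By (20) and Lemma 4.1(iii), the nominal outputs of $F_1$ and $F_2$ are $T^{-\phi(\lambda-2)}$ and $(\mu/\nu)T^{-\phi(\lambda)}$. The slopes of $\phi$ give $\phi(\lambda)-\phi(\lambda-2)=2-\operatorname{dist}(\lambda,4\mathbb Z)$. Writing $\rho$ for the number $\rho_0$ of $F_3$, we obtain

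$$R-\rho=N\big(2-\operatorname{dist}(\lambda,4\mathbb Z)\big).\tag{22}$$

We claim that the left-hand side increases by less than 8 from any point of a segment to any later point of the same segment.

First, $\rho=-2N$ at the start, and $2N+6K\le N^2=2^{2r}$. Repeated application of Lemma 4.4 to $F_3$ shows that $\rho$ varies by less than 6 on each segment.

Second, the input $w_0$ of $F_2$ is a sum of slacks. It is affine on each segment, so by (9) it grows by a factor of at most $\Gamma$ between two such points. Its nominal value $\mu/\nu$ therefore grows by a factor less than $\Gamma t<t^2$. Hence $R$ increases by less than 2, and the claim follows.

On the other hand, the right-hand side of (22) increases by $2N$ on each of the $N/4$ arcs of the polygon on which

$$\lambda\in[4i+2,4i+4],\qquad i=0,\dots,N/4-1.$$

By the claim, each arc meets more than $N/4$ segments, and no arc is contained in one segment. A segment therefore meets at most two arcs. It follows that $2K>N^2/16$, a contradiction. This proves (ii), and hence Theorem 7.1. $\square$

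## 8 Conclusions

We have compared the identical step sizes in the analysis of [1] with the different step sizes in its implementation. Within the class of Definition 3.1, different step sizes can reduce exponentially many steps to two, and no choice of directions or barrier updates achieves this with identical step sizes. Under the usual safeguard and the size condition (2), the largest possible gain is quadratic, up to factors polynomial in $n$ and $\log\Gamma$.

The examples depend on the prescribed width, have real data of very different magnitudes, and use an accuracy that is doubly exponentially small in $n$. The last feature is unavoidable for exponential lower bounds, because the iteration bounds in [1,2] are polynomial in $n$ and $\log(1/\varepsilon)$. The results say nothing about typical gains at the accuracies used in practice.

The following questions remain open.

- Theorem 6.1 establishes the existence of a short run. Can such a run be computed with polynomial overhead, for instance by adapting the layered least squares steps of [11]?
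- The short run in Theorem 7.1 has exactly centered iterates, but our proof needs a polynomial width for (9). Does the quadratic gain also occur for constant width, or with affine-scaling directions?
- Theorem 7.1 settles the exponent of $K$ in Theorem 6.1. Is the factor $n$ in that bound also necessary?
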